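\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\T}{\top}
\newcommand{\Ob}{{\mathsf O}}
\newcommand{\Cs}{{\mathsf C}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\normf}[1]{\|{#1}\|_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\begin{document}
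\title[The sharp threshold for solving quadratic equations]{Solving Quadratic Equations by Matrix--Vector Products: the Sharp Threshold, and a Hard Phase Exactly in Ranks One and Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a matrix $X\in\R^{n\times r}$ of fixed rank from $m\approx\delta n$ Gaussian equations $y_i=a_i^\T XX^\T a_i$. Spectral initializations and reweighted gradient methods use the measurement matrix only through products with vectors. We determine how many equations this whole class of methods needs. There is an explicit threshold $\delta_*$, depending on the spectrum of $X$. Above it, one algorithm converges linearly to $X$ after $O(\log^2n)$ products. Below it, every algorithm needs $\Omega(n)$ products. We prove that, whatever the spectrum, $\delta_*$ equals the parameter count $r$ if and only if $r\ge3$. The threshold comes from a theorem on arbitrary Gaussian multi-index models: the accuracy predicted for Bayes-optimal message passing with vanishing side information is attained without side information or knowledge of the link, and $o(n)$ products cannot improve on it.
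\end{abstract}
\maketitle

\section{Introduction}
\subsection{Problem setup}
Let $A\in\R^{m\times n}$ have independent standard Gaussian rows $a_i^\T$. We want to find a rank $r$ matrix $X\in\R^{n\times r}$, up to a right orthogonal factor, from
\begin{equation}\label{eq:problem}
y_i=a_i^\T XX^\T a_i,\qquad i=1,\dots,m.
\end{equation}
Write $X=\Ob\Sigma^{1/2}$, where $\Ob$ has orthonormal columns and $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\ge\dots\ge\sigma_r>0$. Throughout, $r$ and $\Sigma$ are fixed, $n\to\infty$ and $m/n\to\delta\in(0,\infty)$. There are $nr-r(r-1)/2$ unknown parameters, so recovery is impossible for $\delta<r$.

Huang and Xu \cite{HX} multiply the $i$th term of the least squares gradient by a weight that decays exponentially in $y_i$. Their experiments, with $r=2$ and $nr\le m\le4nr$, show that this improves the success rate. This suggests the question answered here: how far can reweighting lower the number of equations, and can it reach $nr$?

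To cover all possible weights, we call a randomized procedure a \emph{matrix--vector algorithm} if it reads $y$ and accesses $A$ only through adaptively chosen products $Au$ and $A^\T g$. All other computation is free and exact. The class contains power iteration on any matrix $\sum_iw_ia_ia_i^\T$, gradient descent with any weights, truncation or momentum, and approximate message passing (AMP). With $n$ products one can read all of $A$.

\subsection{Related work}
\subsubsection{Low rank matrix recovery}
Convex programs solve \eqref{eq:problem} when $m\ge Cnr$ \cite{CCG,KRT}, and so does overparametrized least squares \cite{McRae}. The guarantees for gradient methods in \cite{WSW,LMCC,HX} involve higher powers of $r$ and the condition number.\footnote{The proof in the arXiv version of \cite{HX} uses $y_i\ge\sigma_r\|a_i\|_2^2$, which can fail when $r<n$. We use no result of that paper.} For $r$ proportional to $n$ and Gaussian $X$, Maillard et al.\ \cite{MTMKZ} predict, by arguments that are partly non-rigorous, that a form of AMP succeeds at the parameter count.

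\subsubsection{Phase retrieval and multi-index models}
For $r=1$, the state evolution of Bayes-optimal AMP predicts exact recovery above $\delta\approx1.13$ \cite{BKMMZ}. For complex phase retrieval the value is about $2.03$ \cite{MLKZ}. In rank one, AMP has been analyzed from a spectral start \cite{MV} and from a random start \cite{CSX}.

State evolution for several indices appears in \cite{Aubin}. Troiani et al.\ \cite{Troiani} use it to describe how directions are learned one after another, assuming a little side information about $\Ob$. The first spectral step of this hierarchy is analyzed in \cite{KMP}. Our threshold is the one defined by this state evolution.

AMP is known to be optimal among first order methods with row-wise nonlinearities and a bounded number of iterations \cite{CMW}. For spiked Wigner matrices, there are matrix--vector lower bounds of logarithmic order \cite{SER}, and an optimality result for AMP among polynomials of degree $o(n)$ \cite{FJSW}.

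\subsection{Our contribution}
\begin{itemize}
\item For every $\Sigma$ we find the ratio $\delta_*(\Sigma)$ at which the number of products needed to solve \eqref{eq:problem} drops from order $n$ to $O(\log^2n)$.
\item We prove that $\delta_*(\Sigma)=r$ for every spectrum when $r\ge3$, and $\delta_*(\Sigma)>r$ for every spectrum when $r\le2$. So from rank three on, $(1+\eps)nr$ equations can be solved in nearly linear time. In rank two, the case tested in \cite{HX}, no choice of weights achieves this for small $\eps$.
\item We determine the best accuracy of matrix--vector algorithms in every Gaussian multi-index model below its threshold. The lower bound allows a linear number of products. The matching algorithm uses no side information and does not know the link.
\end{itemize}

\subsection{Organization}
Section 2 defines the threshold and collects three lemmas. Section 3 describes the algorithm, and Section 4 states the theorems. Section 5 derives the algorithmic results from four auxiliary statements. The Appendix proves these statements and computes the threshold.

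\section{Preliminaries}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The projection onto a subspace $\cU$ is $P_\cU$, and $P_\cU^\perp=I-P_\cU$. Positive constants $c,C$ may depend on all fixed parameters but not on $n$, which is always large.

A \emph{link} is a Markov kernel from $\R^r$ to $\R$. In the associated multi-index model, each $y_i$ is drawn independently from this kernel at $z_i=\Ob^\T a_i$. Problem \eqref{eq:problem} has the \emph{quadratic link} $y=z^\T\Sigma z$. The \emph{overlap} of a subspace $\cU\subset\R^n$ is $Q(\cU)=\Ob^\T P_\cU\Ob$.

To an $r\times r$ matrix $0\preceq Q\prec I$ we always attach $V=I-Q$ and $S=V^{-1}-I$. Let $z,\psi\sim\mathcal N(0,I_r)$ be independent, draw $y$ from the link at $z$, and put
\[
\omega=Qz+(QV)^{1/2}\psi,\qquad \xi=V^{1/2}z-Q^{1/2}\psi .
\]
Then $z=\omega+V^{1/2}\xi$, where $\omega\sim\mathcal N(0,Q)$ and $\xi\sim\mathcal N(0,I)$ are independent. Define
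\[
\hat\xi=\E[\xi\mid y,\omega],\qquad J(Q)=\E[\hat\xi\hat\xi^\T]\preceq I,\qquad F(S)=V^{-1/2}J(Q)V^{-1/2}.
\]
\begin{definition}
We call $Q$, or $S$, a \emph{$\delta$-barrier} if $\delta J(Q)\prec Q$, that is, $\delta F(S)\prec S$. The \emph{threshold} of the link is
\[
\delta_*=\sup\{\delta:\text{a $\delta$-barrier exists}\}=\sup_{0\prec Q\prec I}\|Q^{-1/2}J(Q)Q^{-1/2}\|^{-1}\in(0,\infty].
\]
For the quadratic link we write $\delta_*(\Sigma)$.
\end{definition}

\subsection{Lemmas}
\begin{lemma}\label{lem:mono}
The map $F$ is continuous and monotone for $\preceq$. If $N\succeq0$ and $\Gamma={\rm Cov}(z\mid y,\omega)$, then the right derivative of $F(S+\eta N)$ at $\eta=0$ is $\E[(I-V^{-1}\Gamma)N(I-\Gamma V^{-1})]$.
\end{lemma}
\begin{proof}
We have $V^{-1}\omega=Sz+S^{1/2}\psi$. So raising $S$ to $S+\eta N$ amounts to also observing $sN^{1/2}z+B_s$ for $s\le\eta$, where $B$ is a Brownian motion. The filtering equation $d\hat z_s=\Gamma_sN^{1/2}d\tilde B_s$ for the posterior mean gives the standard identity $\frac{d}{d\eta}\E\Gamma=-\E[\Gamma N\Gamma]$; see \cite{PP}. Since $\E\|\Gamma\|^2\le\E|z|^4$, the matrix $\E\Gamma$ is Lipschitz in $S$. Now differentiate $F=V^{-1}-V^{-1}(\E\Gamma)V^{-1}$, using $V^{-1}=I+S$. The derivative is positive semidefinite.
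\end{proof}

Suppose that a $\delta$-barrier $\bar S$ exists. For small $\lambda>0$, the iterates of $S\mapsto\lambda I+\delta F(S)$ started at $0$ increase to a $\delta$-barrier $S_\lambda\preceq\bar S$. As $\lambda\downarrow0$, the corresponding matrices $Q$ decrease to a limit $Q_\delta$. Thus $Q_\delta$ is a limit of $\delta$-barriers and lies below all of them. It is nondecreasing in $\delta$, and it is the overlap predicted for AMP with vanishing side information.

Given $Q$, let $\Pi$ be the projection onto $\ker Q$, and set
\[
\Cs=\Pi\big(\E[\xi\xi^\T\mid y,\omega]-I\big)\Pi,\qquad \cF(N)=\E[\Cs N\Cs].
\]
The map $\cF$ is self-adjoint on symmetric matrices. It preserves positivity, so $|\langle N,\cF(N)\rangle|\le\langle|N|,\cF(|N|)\rangle$, and its norm $\varrho(Q)$ is its largest eigenvalue. We call $Q$ \emph{$\delta$-stable} if $\delta J(Q)\preceq Q$ and $\delta\varrho(Q)\le1$.

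\begin{lemma}\label{lem:stable}
A $\delta$-stable $Q$ is a limit of $\delta'$-barriers for every $\delta'<\delta$.
\end{lemma}
\begin{proof}
Put $N=\sum_{j\ge0}(\delta'\cF)^j(\Pi)$, so that $N-\delta'\cF(N)=\Pi$. Stability gives $\Pi\hat\xi=0$, hence $\Pi\Gamma\Pi=\Pi+\Cs$. By Lemma \ref{lem:mono},
\[
S+\eta N-\delta'F(S+\eta N)=\big(S-\delta'F(S)\big)+\eta N'+o(\eta),\qquad \Pi N'\Pi=\Pi .
\]
The first term is at least $(1-\delta'/\delta)S$, which is positive definite on $(\ker Q)^\perp$. So the sum is positive definite for small $\eta>0$.
\end{proof}

A \emph{query process} chooses orthonormal vectors $g_1,g_2,\ldots\in\R^m$. Put
\[
\cG_k={\rm span}(g_1,\dots,g_k),\qquad \cU_k=A^\T\cG_k,\qquad \lambda_ku_k=P^\perp_{\cU_{k-1}}A^\T g_k,
\]
where $|u_k|=1$ and $\lambda_k>0$. Each $g_k$ must be a function of $y$, an independent seed, and $Au_1,\dots,Au_{k-1}$. To \emph{query} a vector means to take its normalized component orthogonal to $\cG_{k-1}$ as $g_k$, if that component is nonzero. We write
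\[
Z=A\Ob,\quad \cW_k=\cU_k+{\rm range}(\Ob),\quad Q_k=Q(\cU_k),\quad E_k=P^\perp_{\cU_k}\Ob V_k^{-1/2}.
\]
The columns of $E_k$ are an orthonormal basis of $\cW_k\cap\cU_k^\perp$. The next lemma is a form of the conditioning argument of Bolthausen and of Bayati and Montanari \cite{Bolt,BM}.

\begin{lemma}\label{lem:cond}
For $k<\min(m,n-r)$ there are unit vectors $\phi_k\in\cW_k\cap\cW_{k-1}^\perp$ with
\[
P^\perp_{\cW_{k-1}}A^\T g_k=\chi_k\phi_k,\qquad A\phi_k=\chi_kg_k+P^\perp_{\cG_k}\psi_k .
\]
Here $\chi_k$ has the chi distribution with $n-r-k+1$ degrees of freedom and $\psi_k\sim\mathcal N(0,I_m)$. They are independent of each other and of the \emph{history} at step $k-1$, which consists of $Z$, $y$, the seed and $(\chi_j,\phi_j,\psi_j)_{j<k}$. Given the history at step $k$, the restriction of $A$ to $\cW_k^\perp$ is a standard Gaussian map into $\cG_k^\perp$. All this also holds if $g_k$ is any function of the history at step $k-1$.
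\end{lemma}
\begin{proof}
Use induction on $k$. Take the Gaussian map $\cW_{k-1}^\perp\to\cG_{k-1}^\perp$ and reveal its row along $g_k$, which is $\chi_k\phi_k$. The other rows are independent of it. Reveal their column along $\phi_k$, and complete this column to $\psi_k$ by an independent Gaussian vector in $\cG_k$. The remaining block is still standard Gaussian.
\end{proof}

Let $G,U,\Phi,\Psi$ have the columns $g_j,u_j,\phi_j,\psi_j$, $j\le k$. Define a linear map $\cC$ on $\cW_k$ by $\cC\Ob=Z$ and $\cC\Phi=\Psi$. Then
\begin{equation}\label{eq:clean}
Aw=\cC w+(\sqrt n\,G+R)\Phi^\T w\qquad(w\in\cW_k),
\end{equation}
where $R$ has the columns $(\chi_j-\sqrt n)g_j-P_{\cG_j}\psi_j\in\cG_k$. The matrix $G^\T R$ is the sum of $\diag(\chi_j-\sqrt n)$ and a triangular standard Gaussian matrix. Hence for every $\eps>0$ there is $c>0$ such that, with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:norms}
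\|R\|,\ |\chi_k-\sqrt n|\le\eps\sqrt n,\qquad \|A\|,\ \|[Z,\Psi]\|\le C\sqrt n\qquad(k\le cn).
\end{equation}
Here $C$ does not depend on $\eps$. Put $\Omega_k=\cC P_{\cU_k}\Ob$ and $\Xi_k=\cC E_k$. The columns of $AE_k$ are orthogonal to $\cG_k$, and $E_k^\T\Phi\Phi^\T E_k=I-V_k=Q_k$. So \eqref{eq:clean} and \eqref{eq:norms} give, for $\eps\le1$,
\begin{equation}\label{eq:basic}
AE_k=P^\perp_{\cG_k}\Xi_k,\qquad \|\Xi_k^\T P_{\cG_k}\Xi_k-nQ_k\|\le3\eps n .
\end{equation}

\section{Reweighted Subspace Algorithm}
\subsection{Initialization}
The first stage grows the subspace $\cU$ by weighted gradient steps and weighted spectral steps. The best weights depend on unknown quantities, so it tries a list of them. Consider the continuous, compactly supported maps from $\R\times\R^r$ to symmetric $r\times r$ matrices. Fix a uniformly dense sequence $f_1,f_2,\dots$ of Lipschitz maps among them.

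\medskip\noindent\textbf{Algorithm 1} (integer parameter $K$). Start with $\cG=\{0\}$, run $K$ rounds, and return the final $\cU$. Within a round, $\cG,\cU$ and their bases $G,U$, with $t$ columns each, keep their values from the start of the round. For each $j\le K$ and each $H$ in a $1/K$-net of $\{H\in\R^{2t\times r}:\|H\|\le2\}$, do the following.
\begin{enumerate}
\item Let $\tilde\omega_i$ be the $i$th row of $[AU,\sqrt n\,G]H$. Let $T_i$ be $f_j(y_i,\tilde\omega_i)$ minus its mean over $i$. For each $p,q\le r$, query the vector $((T_i)_{pq})_{i\le m}$.
\item Go on to the next pair $(j,H)$ unless $I+T_i\succeq I/K$ for all $i$. Let $\cT$ act on $\R^{m\times r}$ by applying $T_i$ to row $i$, and put
\[
\cT'=P_\cG^\perp\cT P_\cG^\perp,\qquad \cD=I-(I+\cT')^{-1},\qquad \cL=n^{-1}P_\cU^\perp A^\T\cD AP_\cU^\perp .
\]
The operator $\cL$ acts on $n\times r$ matrices with columns in $\cU^\perp$.
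\item On the $\nu$th visit to this step, put $\vartheta=1/(K\nu)$. By the shifted power method, find $W_*$ with $\normf{W_*}=1$ and $\langle W_*,\cL W_*\rangle\ge\lambda_{\max}(\cL)-\vartheta^3$. The products used here are \emph{not} queries.
\item Draw a standard Gaussian $\zeta\in\R^{m\times r}$ and query the columns of
\[
Y=\zeta+\vartheta\sqrt n\,AW_*/\normf{AW_*}\qquad(\text{with }0/0=0).
\]
Put $W_0=P_\cU^\perp A^\T Y$. For $0\le l<1/\vartheta$, query the columns of $\cD AW_l$ and put $W_{l+1}=\cL W_l$.
\end{enumerate}

The operator $\cL$ is a matrix-weighted Bethe Hessian; compare \cite{MKLZ,KMP}. Step (4) passes its eigenvector to the query process only as a faint \emph{hint} hidden in noise. This is what will let us apply Lemma \ref{lem:cond}.

The number of queries and all values $1/\vartheta$ are bounded in terms of $K$ and $r$. With $C(K)\log n$ products in total, all runs of step (3) succeed with probability $1-o(1)$. We let $K\to\infty$ so slowly that $C(K)$, the number of queries and all $1/\vartheta$ are at most $\log n$. Algorithm 1 then uses $O(\log^2n)$ products and $n\log^{O(1)}n$ other operations.

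\subsection{Refinement}
The second stage is Polyak's subgradient method for the $\ell_1$ loss, as in \cite{Char}.

\medskip\noindent\textbf{Algorithm 2.} Set aside $m'=\lceil\sqrt n\,\rceil$ equations and run Algorithm 1 on the others, obtaining $U$. From the reserved equations form
\[
\hat M=\frac1{2m'}\sum_iy_i\,U(U^\T a_ia_i^\T U-I)U^\T .
\]
Let $X_0X_0^\T$ be a nearest positive semidefinite matrix of rank at most $r$. Then iterate
\[
X_{k+1}=X_k-\frac{L(X_k)}{\normf{\nabla_k}^2}\nabla_k,\qquad L(W)=\frac1m\sum_{i=1}^m\big||W^\T a_i|^2-y_i\big| ,
\]
where $\nabla_k=\frac2m\sum_i{\rm sgn}(|X_k^\T a_i|^2-y_i)a_ia_i^\T X_k$. If $\nabla_k=0$, keep $X_k$.

\section{Main results}
Let $d(W)$ be the Frobenius distance from $W\in\R^{n\times r}$ to the set of right orthogonal multiples of $X$.

\begin{theorem}\label{thm:main}
Consider the equations \eqref{eq:problem}.
\begin{itemize}
\item[(a)] Let $\delta>\delta_*(\Sigma)$. There is $c>0$ such that for every $\Ob$, with probability $1-o(1)$, Algorithm 2 satisfies $d(X_k)\le(1-c)^k\normf X$ for all $k\ge0$. Computing $X_k$ takes $O(\log^2n+k)$ products.
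\item[(b)] Let $\delta<\delta_*(\Sigma)$ and let $\Ob$ be uniformly distributed. There is $c>0$ such that the output $\hat X$ of any matrix--vector algorithm with at most $cn$ products satisfies $d(\hat X)\ge c\normf X$ with probability at least $1-e^{-cn}$.
\end{itemize}
\end{theorem}

The algorithm in (a) does not know $\Sigma$, while the one in (b) may. We next locate the threshold.

\begin{theorem}\label{thm:rank}
For every $\Sigma$, we have $\delta_*(\Sigma)=r$ if $r\ge3$, and $r<\delta_*(\Sigma)\le r+2$ if $r\le2$.
\end{theorem}

Theorem \ref{thm:main} rests on the following result, which assumes nothing about the link.

\begin{theorem}\label{thm:link}
Fix a link and $\eps>0$.
\begin{itemize}
\item[(a)] Let $\delta<\delta_*$ and let $\Ob$ be uniformly distributed. There is $c>0$ with the following property. If a matrix--vector algorithm uses at most $cn$ products and returns a subspace $\cU$ of dimension at most $cn$, then $Q(\cU)\preceq Q_\delta+\eps I$ with probability at least $1-e^{-cn}$.
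\item[(b)] Let $\delta'<\delta<\delta_*$. For every $\Ob$, the output of Algorithm 1 satisfies $Q(\cU)\succeq Q_{\delta'}-\eps I$ with probability $1-o(1)$.
\item[(c)] Let $\delta>\delta_*$. For every $\Ob$, the output of Algorithm 1 satisfies $\|Q(\cU)\|\ge1-\eps$ with probability $1-o(1)$.
\end{itemize}
\end{theorem}

Since $Q_\delta$ is monotone in $\delta$, parts (a) and (b) match for all but countably many $\delta<\delta_*$.

\begin{remark}
Algorithm 1 is designed for the proof, and its constants are far too large for practical use. The lower bound is unconditional, but it concerns matrix--vector algorithms only. For $r=1$ and exact data, lattice reduction succeeds with $n+1$ equations after reading all of $A$ \cite{SZB}.
\end{remark}

\section{The proof of the main results}
Propositions \ref{pr:step} and \ref{pr:progress} and Lemmas \ref{lem:all} and \ref{lem:sharp} are proved in the Appendix. The first of them says that no query does better than one step of state evolution.

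\begin{prop}\label{pr:step}
For all $\eps,\kappa>0$ there is $c>0$ such that every query process satisfies the following with probability at least $1-e^{-cn}$. If $k\le cn$ and $V_k\succeq\kappa I$, then
\begin{equation}\label{eq:step}
S_{k+1}\preceq\delta F(S_k)+\eps I .
\end{equation}
\end{prop}

If $\bar S$ is a $\delta$-barrier and $\eps,\kappa$ are small, then \eqref{eq:step} and Lemma \ref{lem:mono} give, by induction from $S_0=0$,
\begin{equation}\label{eq:trapped}
S_k\preceq\bar S\qquad(k\le cn).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:link}(a)]
Choose a $\delta$-barrier $\bar Q\preceq Q_\delta+\eps I$. It is also a $(\delta+\eta)$-barrier for some $\eta>0$. We may assume that the algorithm ends by asking for $Ax$ for each $x$ in a basis of its output.

Write $A=A_0\mathsf R$ and $\Ob=\mathsf R^\T\Ob_0$, where $\Ob_0$ is fixed and $\mathsf R$ is an independent uniform orthogonal matrix. Append $\lceil\eta n\rceil$ spare Gaussian rows to $A_0$. We simulate the algorithm by a query process on this larger matrix, sampling $\mathsf R$ gradually so that only the vectors $\mathsf R^\T u_j$ have been determined.

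To answer a request $A^\T g$, query $g$. The image $\mathsf R^\T u_k$ of the new direction is a uniform unit vector orthogonal to the earlier images, and we draw it from the seed. The answer is $\sum_j\langle A_0u_j,g\rangle\mathsf R^\T u_j$.

To answer a request $Ax$, let $x'$ be the normalized component of $x$ orthogonal to the earlier images, if there is one. Then $\mathsf Rx'$ is uniform on the sphere of $\cU_{k-1}^\perp$, independently of the data. We realize it as $u_k$ by querying the coordinate vector of an unused spare row. The answer is now a known combination of the vectors $A_0u_j$.

The output lies in $\mathsf R^\T\cU_k$ for some $k\le2cn$, and \eqref{eq:trapped}, applied with $\delta+\eta$, finishes the proof.
\end{proof}

If the hints are removed, so that $Y=\zeta$ in step (4), Algorithm 1 is a query process. Let $\PP_0$ denote the resulting law.

\begin{lemma}\label{lem:transfer}
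Consider an event determined by the data, the matrices $Y$ and the auxiliary Gaussian vectors of Lemma \ref{lem:cond}. If it has $\PP_0$-probability at most $e^{-cn}$ for a fixed $c>0$, then it has probability $o(1)$ for Algorithm 1.
\end{lemma}
\begin{proof}
Given the data and the past, each $Y$ is a standard Gaussian matrix shifted by a matrix of norm at most $\vartheta\sqrt n$. Hence $\E_0(d\PP/d\PP_0)^2\le\exp(n\sum\vartheta^2)\le e^{2n/K^2}$. Apply the Cauchy--Schwarz inequality and recall that $K\to\infty$.
\end{proof}

In particular, \eqref{eq:norms}, \eqref{eq:basic}, \eqref{eq:step} and \eqref{eq:trapped} hold for Algorithm 1 with probability $1-o(1)$.

\begin{prop}\label{pr:progress}
Suppose that $0\preceq Q\prec I$ is not $\delta$-stable. There are a neighborhood of $Q$ and $c>0$ such that, with probability $1-o(1)$, every round of Algorithm 1 that starts with overlap in this neighborhood raises the trace of the overlap by at least $c$.
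\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:link}(b) and (c)]
Fix $\kappa>0$. Consider the matrices $Q$ with $V\succeq\kappa I$ and at distance at least $\eps$ from every $\delta$-stable matrix. They form a compact set, which we cover by finitely many neighborhoods from Proposition \ref{pr:progress}. The overlap is nondecreasing with trace at most $r$, and $K\to\infty$. So with probability $1-o(1)$ some round starts outside this set.

If $\delta>\delta_*$, there is no $\delta$-stable matrix by Lemma \ref{lem:stable}, and (c) follows. If $\delta<\delta_*$ and $\kappa$ is small, then $V\succeq\kappa I$ throughout, by \eqref{eq:trapped}. So the overlap comes within $\eps$ of a $\delta$-stable matrix. By Lemma \ref{lem:stable}, that matrix lies above $Q_{\delta'}$.
\end{proof}

For the quadratic link, one direction cannot be learned perfectly without the others, and a good approximation can be made exact.

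\begin{lemma}\label{lem:all}
For the quadratic link and every $\eps>0$ there is $\kappa>0$ with the following property. If $\|V\|\ge\eps$ and $v$ is a unit eigenvector of $V$ with eigenvalue at most $\kappa$, then $v^\T J(Q)v\le\eps$.
\end{lemma}

\begin{lemma}\label{lem:sharp}
Let $\delta>r$. There is $c_0>0$ such that, with probability $1-o(1)$, we have $\frac1m\sum_i|a_i^\T HX^\T a_i|\ge c_0\normf H$ for all $H\in\R^{n\times r}$ with $X^\T H$ symmetric.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (b), apply Theorem \ref{thm:link}(a) to $\cU={\rm range}(\hat X)$. Since $Q_\delta\prec I$, it remains to note that $d(\hat X)^2\ge\normf{P_\cU^\perp X}^2=\tr(\Sigma(I-Q(\cU)))$.

For (a), fix a small $\kappa$. By Theorem \ref{thm:link}(c), with probability $1-o(1)$ there is a step $k$ with $V_k\succeq\kappa I$ and $V_{k+1}\not\succeq\kappa I$. By \eqref{eq:step}, $S_k\preceq S_{k+1}\preceq\delta F(S_k)+I$. This has two consequences:
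\[
V_{k+1}^{-1}\preceq(\delta+2)V_k^{-1},\qquad Q_k\preceq\delta J(Q_k)+V_k .
\]
By the first, $V_k$ has a unit eigenvector $v$ with eigenvalue at most $(\delta+2)\kappa$. By the second, $v^\T J(Q_k)v\ge1/(2\delta)$. Lemma \ref{lem:all} now shows that $\|V_k\|$ is as small as we please if $\kappa$ is small. Hence $Q(\cU)\to I$ in probability.

The reserved equations are independent of $\cU$, and $\dim\cU\le\log n$. So $\hat M$ has conditional mean $P_\cU XX^\T P_\cU$ and total variance $O(n^{-1/2}\log^2n)$. Thus $\normf{X_0X_0^\T-XX^\T}\to0$, and therefore $d(X_0)\to0$, in probability.

By Theorem \ref{thm:rank}, $\delta>r$. So we may assume that $\|A\|^2\le4m$ and that the bound of Lemma \ref{lem:sharp} holds. Let $\bar X$ be the orthogonal multiple of $X$ nearest to $X_k$, and put $H=X_k-\bar X$ and $d=\normf H$. The matrix $\bar X^\T H$ is symmetric, so $L:=L(X_k)\ge2c_0d-4d^2$. The identity
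\[
2a_i^\T X_kH^\T a_i=|X_k^\T a_i|^2-y_i+|H^\T a_i|^2
\]
gives $\langle\nabla_k,H\rangle\ge L-4d^2$. Also $\normf{\nabla_k}\le8\normf{X_k}$. For small $d>0$ we conclude that
\[
d(X_{k+1})^2\le d^2-L(L-8d^2)/\normf{\nabla_k}^2\le(1-c)^2d^2 .\qedhere
\]
\end{proof}

\section{Appendix}
\subsection{Proof of Proposition \ref{pr:step}}
Fix $k$ and a small $\eps_1>0$. Let $\Theta=U^\T\Ob$ have rows $\theta_j^\T$ and let $B=\cC U$ have columns $b_j$, for $j\le k$. Then $V_k=I-\Theta^\T\Theta$ and $\Xi_k=(Z-B\Theta)V_k^{-1/2}$. Put
\[
x_j=\Xi_{j-1}^\T g_j,\qquad s_j^2=1-\theta_j^\T V_{j-1}^{-1}\theta_j=\det V_j/\det V_{j-1}.
\]
Lemma \ref{lem:cond} and \eqref{eq:basic} give $\lambda_ju_j=E_{j-1}x_j+\chi_j\phi_j$. Hence
\begin{equation}\label{eq:rec}
\begin{gathered}
\lambda_j^2=\chi_j^2+|x_j|^2,\qquad \theta_j=V_{j-1}^{1/2}x_j/\lambda_j,\qquad s_j=\chi_j/\lambda_j,\\
b_j=\Xi_{j-1}V_{j-1}^{-1/2}\theta_j+s_j\psi_j,\qquad Au_j=\lambda_jg_j+P^\perp_{\cG_j}b_j .
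\end{gathered}
\end{equation}
So $\cG_{k+1}$ is a function of $y$, the seed, $\lambda=(\lambda_j)_{j\le k}$ and $B$. The matrix $\Theta$ is a function of these and $Z$. We compare the process with one in which $\Theta$ is frozen.

\smallskip\noindent\emph{Step 1: the frozen model.}
Let $\mathcal K=\{\Theta'\in\R^{k\times r}:\|\Theta'\|^2\le1-\kappa\}$. Fix $\Theta'\in\mathcal K$, and mark quantities computed from it by primes. Define a law $\PP_{\Theta'}$ as follows. The rows of $[Z,B]$ are i.i.d.\ centered Gaussian, with identity covariance in each block and cross-covariance $\Theta'$. Each $y_i$ is drawn from the link at $z_i$. Independently, $\lambda_j=\chi_j/s_j'$. The space $\cG_{k+1}$ is the same function of $y$, the seed, $\lambda$ and $B$ as before.

We claim that there is $c_1=c_1(\eps_1,\delta,r)>0$ such that, for $k\le c_1n$,
\begin{equation}\label{eq:frozen}
\Xi'^\T P_{\cG_{k+1}}\Xi'\preceq n\big(\delta J(Q')+\eps_1I\big)
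\end{equation}
with $\PP_{\Theta'}$-probability at least $1-e^{-c_1n}$.

Condition on $y$, the seed, $\lambda$ and $B$. This fixes $\cG_{k+1}$ and leaves the rows of $\Xi'$ independent. Let $\hat\Xi$ be the conditional mean of $\Xi'$. Unconditionally, its rows are i.i.d.\ copies of $\hat\xi$ at $Q'$, which is sub-Gaussian by Jensen's inequality. By Bernstein's inequality, $\hat\Xi^\T\hat\Xi/m$ is close to $J(Q')$ with exponentially high probability.

It remains to bound $P_{\cG_{k+1}}(\Xi'-\hat\Xi)$. Split each entry of $\Xi'$ according to whether its modulus exceeds a large constant, and center both parts conditionally. By Bernstein's inequality, the large parts have Frobenius norm at most a small multiple of $\sqrt n$. For the bounded parts, apply Hoeffding's inequality conditionally, together with a net of size $5^{k+1}$ in the sphere of $\cG_{k+1}$. This proves the claim.

\smallskip\noindent\emph{Step 2: comparison.}
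Let $p_{\Theta'}$ be the density of $(\lambda,B)$ under $\PP_{\Theta'}$, given $Z$, $y$ and the seed. Up to terms free of $\Theta'$,
\[
\log p_{\Theta'}=-\tfrac12\normf{\Xi'}^2-\tfrac m2\log\det V'+\sum_{j\le k}\Big((n-r-j+1)\log s_j'-\tfrac12s_j'^2\lambda_j^2\Big).
\]
On $\mathcal K$ we have $s_j'^2\ge\kappa$ and, by the Cauchy--Schwarz inequality, $\sum_j|s_j'^2-s_j''^2|\le C\normf{\Theta'-\Theta''}$. So $\log p_{\Theta'}$ is $Cn$-Lipschitz on $\mathcal K$ whenever $\|Z\|,\|B\|,\lambda_j\le C\sqrt n$. These bounds hold under \eqref{eq:norms}.

Now compute the true density from \eqref{eq:rec}. Given $\lambda_j$ and the past, $b_j$ has the same Gaussian law as in the frozen model with $\Theta'=\Theta$. Let $h_j$ be the density of $\chi_j$. Given the past, $\lambda_j$ has density $h_j(s_j\lambda_j)/s_j$, compared with $s_jh_j(s_j\lambda_j)$ in the frozen model. Therefore the true density equals $p_\Theta/\det V_k$, with $\Theta$ evaluated at the point in question.

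Take an $\eta$-net of $\mathcal K$ in the Frobenius norm, of size at most $(C/\eta)^{kr}$. Consider the event that \eqref{eq:norms} holds, $\Theta\in\mathcal K$, and \eqref{eq:frozen} fails at the net point nearest to $\Theta$. Its true probability is at most
\[
(C/\eta)^{kr}\,\kappa^{-r}\,e^{C\eta n}\,e^{-c_1n}.
\]
This is at most $e^{-c_1n/2}$ if $\eta$ is small and then $k/n$ is small. For small $\eta$, the continuity of $J$ turns \eqref{eq:frozen} into $\Xi_k^\T P_{\cG_{k+1}}\Xi_k\preceq n(\delta J(Q_k)+2\eps_1I)$.

\smallskip\noindent\emph{Step 3: conclusion.}
The left side of the last inequality is $\Xi_k^\T P_{\cG_k}\Xi_k+x_{k+1}x_{k+1}^\T$. By \eqref{eq:norms} and \eqref{eq:basic},
\[
Q_k+x_{k+1}x_{k+1}^\T/\chi_{k+1}^2\preceq\delta J(Q_k)+C\eps_1I .
\]
By \eqref{eq:rec} and the Sherman--Morrison formula, the left side is $V_k^{1/2}S_{k+1}V_k^{1/2}$. Choose $\eps_1=\eps\kappa/C$ and take a union bound over $k$.\qed

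\subsection{Proof of Proposition \ref{pr:progress}}
We first study the operator $\cL$. A matrix is said to lie in a subspace if its columns do.

\begin{lemma}\label{lem:rmt}
Fix $0<\alpha<1$ and $L,\eps>0$. Stop a query process after at most $\log n$ steps and condition on the history. Let symmetric matrices $T_i$ and an $m\times r$ matrix $Y_0$ in $\cG^\perp$ be determined by the history. Assume that
\[
-\alpha I\preceq T_i\preceq LI,\qquad \sum_iT_i=0,\qquad \normf{Y_0}\le L\sqrt n,
\]
and that $N\mapsto\frac1n\sum_iT_iNT_i$ has norm at most $\alpha$ on symmetric matrices. Then the following hold with probability at least $1-e^{-cn}$.
\begin{itemize}
\item[(a)] Every $W$ in $\cW^\perp$ satisfies $\langle W,\cL W\rangle\le(1+\eps)\normf W^2$.
\item[(b)] Some $W$ in $\cW^\perp$ with $\normf W\le C(\alpha,L,r)$ satisfies
\[
\langle Y_0+AW,\cD(Y_0+AW)\rangle-n\normf W^2\ge\langle Y_0,\cT Y_0\rangle-\eps n .
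\]
\end{itemize}
\end{lemma}
\begin{proof}
Consider the maximum of the left side of (a) over unit $W$, and the maximum of the left side of (b), divided by $n$, over the ball. Both are $Cn^{-1/2}$-Lipschitz in the Gaussian matrix $A|_{\cW^\perp}$ on the set where its norm is at most $C\sqrt n$. By Gaussian concentration, it suffices to prove (a) and (b) for every $\eps$ with probability $1-o(1)$. Below, $o(\cdot)$ is meant in probability.

Completing the square gives, for $Y$ and $P$ in $\cG^\perp$,
\begin{equation}\label{eq:square}
\langle Y+P,\cD(Y+P)\rangle-\normf P^2=\langle Y,\cT Y\rangle-\normf{(I+\cT')^{-1/2}(P-\cT'Y)}^2 .
\end{equation}
For the analysis only, continue the process for $O(\log^2n)$ steps. Let $G',\Phi',\Psi'$ collect the new vectors. For $W=\Phi'\beta$ with $\beta$ bounded, \eqref{eq:clean} gives
\[
AW=P_\cG^\perp\Psi'\beta+\sqrt n\,G'\beta+o(\sqrt n).
\]
The Gaussian matrix $\Psi'$ is independent of $\cT$, $\cG$ and $Y_0$, and $\sum_iT_i=0$. Hence, uniformly in bounded $\beta$,
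\begin{equation}\label{eq:null}
\normf{P_\cG\Psi'\beta}^2,\quad \langle\Psi'\beta,\cT\Psi'\beta\rangle,\quad \langle Y_0,\cT\Psi'\beta\rangle\quad\text{are all }o(n).
\end{equation}

For (a), suppose that the compression of $\cL$ to $\cW^\perp$ has top eigenvalue at least $1$, with unit eigenvector $\bar W$. Then $\normf{A\bar W}^2\ge n$, since $\cD\preceq I$. So for a fresh Gaussian $\zeta$, the matrix $P_\cW^\perp A^\T\zeta$ has relative component at least $1/n$ along $\bar W$, with probability $1-o(1)$. Run $\log^2n$ steps of the shifted power method from this matrix, querying every vector to which $A^\T$ is applied. The result is a unit matrix $W=\Phi'\beta$ whose Rayleigh quotient is within $o(1)$ of the top eigenvalue. By \eqref{eq:null} and \eqref{eq:square} with $Y=P_\cG^\perp\Psi'\beta$, this quotient is at most $1+o(1)$.

For (b), fix a large $l_0$. For $l=1,\dots,l_0$, query the columns of $\cT'Y_{l-1}$. Let $G_l,\Phi_l,\Psi_l$ be the resulting blocks, and put
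\[
\beta_l=G_l^\T\cT'Y_{l-1}/\sqrt n,\qquad Y_l=P_\cG^\perp\Psi_l\beta_l .
\]
The block $\Psi_l$ is independent of $G_1,\dots,G_l$ and $\beta_l$. By induction,
\[
\cT'Y_{l-1}=\sqrt n\,G_l\beta_l+o(\sqrt n),\qquad \beta_{l+1}^\T\beta_{l+1}=\frac1n\sum_iT_i\beta_l^\T\beta_lT_i+o(1).
\]
In particular $\normf{\beta_l}^2\le C\alpha^l+o(1)$. Take $W=\sum_l\Phi_l\beta_l$, $Y=\sum_{l=0}^{l_0}Y_l$ and $P=Y_0+AW-Y$. Then $\normf P^2=n\normf W^2+o(n)$ and $P-\cT'Y=-\cT'Y_{l_0}+o(\sqrt n)$. Now \eqref{eq:square} and \eqref{eq:null} give (b) for large $l_0$.
\end{proof}

We also need a law of large numbers. Let $f$ be bounded and Lipschitz, and let $\pi$ be a polynomial of degree at most two. Let $\omega_i,\xi_i$ be the rows of $\Omega_k,\Xi_k$. Then, in probability and uniformly over the steps $k$ of Algorithm 1,
\begin{equation}\label{eq:lln}
\frac1m\sum_if(y_i,\omega_i,\xi_i)\pi(\xi_i)=\E_{Q_k}\big[f(y,\omega,\xi)\pi(\xi)\big]+o(1).
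\end{equation}
Indeed, under $\PP_0$ the rows of $[y,Z,\Psi]$ are i.i.d. The matrix $[Z,\Omega_k,\Xi_k]$ is $[Z,\Psi]$ times a bounded coefficient matrix with $O(\log n)$ entries. If these coefficients are frozen, the rows have the law of $(z,\omega,\xi)$, because their covariance is the Gram matrix of $[\Ob,P_{\cU_k}\Ob,E_k]$. Bernstein's inequality and a net of mesh $n^{-10}$ for the coefficients show that any fixed error has $\PP_0$-probability at most $e^{-cn}$. Lemma \ref{lem:transfer} gives \eqref{eq:lln}.

Now consider a round that starts with overlap $Q'$ near $Q$, and drop the index $k$. By \eqref{eq:clean}, some $H$ in the net satisfies $\normf{[AU,\sqrt nG]H-\Omega}=o(\sqrt n)$. We use this $H$. By \eqref{eq:lln} the numbers $|\xi_i|^2$ are uniformly integrable, so \eqref{eq:lln} remains true with $\tilde\omega_i$ in place of $\omega_i$. Its right side is continuous in the overlap.

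Let $\cU_+$ be the subspace at the end of the round. The trace of the overlap grows by $\normf{P_{\cU_+}EV'^{1/2}}^2$. So it suffices to prove $\|P_{\cU_+}E\|\ge c$.

\smallskip\noindent\emph{Case 1: $\delta v^\T J(Q)v>v^\T Qv$ for a unit vector $v$.}
Approximate $v^\T\hat\xi$ in $L^2$ by an entry of some $f_j$, and subtract the mean. This gives a function $h$ with
\[
\sqrt\delta\,\E_Q[h\,v^\T\xi]>(v^\T Qv)^{1/2}(\E_Qh^2)^{1/2}.
\]
Let $\mathbf h\in\R^m$ be the corresponding query of step (1). For $Q'$ close to $Q$, \eqref{eq:basic} and \eqref{eq:lln} give
\[
\langle A^\T\mathbf h,Ev\rangle\ge\langle\mathbf h,\Xi v\rangle-|\mathbf h|\,|P_\cG\Xi v|\ge cn .
\]
Since $A^\T\mathbf h\in\cU_+$ has norm at most $Cn$, we are done.

\smallskip\noindent\emph{Case 2: $\delta\varrho>1$, where $\varrho=\varrho(Q)$.}
Take $N=\Pi N\Pi$ with $\normf N=1$ and $\cF(N)=\varrho N$. Choose $\tau\in(0,1)$ with $\tau^2\delta\varrho<1<\tau\delta\varrho$. The function $T=\tau\Cs$ of $(y,\omega)$ has mean zero, satisfies $T\succeq-\tau I$, and obeys
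\[
\delta\,\|N'\mapsto\E[TN'T]\|=\tau^2\delta\varrho<1,\qquad \delta\,\E[\xi^\T NTN\xi]=\tau\delta\varrho>1 .
\]
Approximate $T$ in $L^2$ by a continuous compactly supported function. Project its values onto the convex set $\{T\succeq-\tau I\}$, and approximate the result uniformly by some $f_j$.

Put $Y_0=AEN$. By \eqref{eq:basic}, $\normf{Y_0-\Xi N}^2=n\tr(NQ'N)+o(n)$, and $NQN=0$. So for $Q'$ close to $Q$, the weights $T_i$ built from $(j,H)$ satisfy the assumptions of Lemma \ref{lem:rmt} with fixed $\alpha,L$, and $\langle Y_0,\cT Y_0\rangle\ge(1+c)n$. By Lemma \ref{lem:transfer}, the conclusions of Lemma \ref{lem:rmt} hold for Algorithm 1. Testing $\cL$ on $EN+W$, with $W$ from part (b), gives $\lambda_{\max}:=\lambda_{\max}(\cL)\ge1+4\gamma$ for a constant $\gamma>0$. Also $\|\cL\|\le C$.

Since $\cD\preceq I$, we have $\normf{AW_*}^2\ge n$. As $\zeta$ is fresh and $\vartheta\ge1/\log n$, with probability $1-o(1)$ every such step has
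\[
\langle W_0,W_*\rangle=\langle\zeta,AW_*\rangle+\vartheta\sqrt n\,\normf{AW_*}\ge\vartheta n/2,\qquad \normf{W_0}\le Cn .
\]
The part of $W_*$ on eigenvalues below $\lambda_{\max}-\gamma$ has norm at most $(\vartheta^3/\gamma)^{1/2}=o(\vartheta)$. So $W_0$ has relative component at least $c\vartheta$ on the other eigenvalues. Consequently $(\cL+\|\cL\|)^{1/\vartheta}W_0$ has Rayleigh quotient at least $\lambda_{\max}-2\gamma-o(1)\ge1+\gamma$. This matrix lies in $\cU_+\cap\cU^\perp$, and $\cU^\perp={\rm range}(E)\oplus\cW^\perp$. By Lemma \ref{lem:rmt}(a) with $\eps=\gamma/2$, a fixed fraction of its norm lies in ${\rm range}(E)$.\qed

\subsection{Proof of Theorem \ref{thm:rank}}
The notation of this subsection is local. Sign changes of the coordinates show that $F$ preserves diagonal matrices. So if a $\delta$-barrier exists, then a diagonal one exists, namely $S_\lambda$.

Let $Q=\diag(q_j)$ with $0<q_j<1$. Write $v_j=1-q_j$ and $\omega=Q^{1/2}w$, where $w\sim\mathcal N(0,I)$. Rescaling $\Sigma$ does not change $J$, so we may assume that $N=\diag(N_j)$, with $N_j=\sigma_jv_j$, has $\tr N^2=2$. Put
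\[
c_j=\sigma_j^2q_jv_j,\qquad b_j=c_j+N_j^2=c_j/q_j,\qquad \ell_j=\sqrt{c_j}\,w_j,\qquad x=|\ell|^2,\qquad D=1+x .
\]
Given $\ell$, observing $y$ is the same as observing
\[
\rho=2\ell^\T\xi+\xi^\T N\xi-\tr N .
\]
Let $J_\ell=\E[\hat\xi\hat\xi^\T\mid\ell]$, so that $J=\E J_\ell$. We bound $J_\ell$ from both sides.

\begin{lemma}\label{lem:lower}
We have $(J_\ell)_{jj}\ge\ell_j^2/D+\Delta_j(\ell)$ with $\Delta_j\ge0$. For $r=3$, the mean of $\sum_j\Delta_j$ over the sphere $|\ell|^2=x$ is at least $e^{-21/(4x)}/(3x)$.
\end{lemma}
\begin{proof}
Fix $\ell$. The cumulants of $\rho$ are
\[
\kappa_2=4D,\qquad \kappa_3=24\,\ell^\T N\ell+8\tr N^3,\qquad \kappa_4=192|N\ell|^2+48\tr N^4 .
\]
Also $\E[\xi\rho]=2\ell$ and $\E[\xi\rho^2]=8N\ell$. Bessel's inequality for the orthogonal functions $\rho$ and $\rho^2-\kappa_2-(\kappa_3/\kappa_2)\rho$ gives the first claim, with
\[
\Delta_j=\frac{(8N_j-2\kappa_3/\kappa_2)^2\ell_j^2}{32D^2+\kappa_4-\kappa_3^2/\kappa_2}.
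\]

Let $r=3$ and $t=1/D$. Write $N_j=\mu+e_j$ with $\sum_je_j=0$, and put $\varsigma^2=\frac13\sum_je_j^2$. Then $\mu^2+\varsigma^2=\frac23$ and $e_j^2\le2\varsigma^2$. With $\nu=\ell^\T N\ell/x$, the numerators add up to
\[
16x\Big[4\big(|N\ell|^2/x-\nu^2\big)+t^2\big(\nu(x-2)+\tr N^3\big)^2\Big].
\]
On the sphere, $\nu$ has mean $\mu$ and variance $\frac25\varsigma^2$. Moreover $\tr N^3\ge2\mu$ by Chebyshev's sum inequality. By Jensen's inequality, the bracket has mean at least $\frac{12}5\varsigma^2+\mu^2(1-t)^2$.

For the denominator, use $2\mu e_j\le\frac14\mu^2+4e_j^2$ to get
\begin{align*}
\kappa_4-\kappa_3^2/\kappa_2&\le\kappa_4-12\mu\kappa_3+36\mu^2\kappa_2\\
&=48\sum_j\ell_j^2(\mu^2+2\mu e_j+4e_j^2)+24\sum_jN_j^2(\mu^2+2e_j^2)\le48D\big(\tfrac54\mu^2+16\varsigma^2\big).
\end{align*}
So the mean of $\sum_j\Delta_j$ is at least
\[
\frac{(1-t)^2}{3x}\cdot\frac{\mu^2(1-t)^2+\frac{12}5\varsigma^2}{\mu^2(1+\frac54t)+\varsigma^2(1+16t)}\ge\frac{(1-t)^4}{3x(1+\frac54t)}\ge\frac{e^{-21/(4x)}}{3x}.
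\]
The first inequality follows from $\frac75-11t+31t^2-16t^3\ge0$. For $t\le\frac12$ this cubic is at least $\frac75-11t+23t^2>0$, and for $\frac12\le t\le1$ we have $-11+31t-16t^2>0$. The second inequality uses $1-t\ge e^{-1/x}$ and $t\le1/x$.
\end{proof}

\begin{lemma}\label{lem:upper}
Write $N$ in blocks, with the index $1$ along $\ell$ and $\perp$ for its complement. For $|\ell|\ge C$,
\[
\tr J_\ell\le1-\frac{\normf{N_{\perp\perp}}^2-2|N_{\perp1}|^2}{2|\ell|^2}+C|\ell|^{-5/2}.
\]
\end{lemma}
\begin{proof}
Put $\eta=1/|\ell|$, $\Lambda=\log|\ell|$, $M=\eta N/2$ and $p(\xi)=\xi^\T M\xi$. We observe $T=\xi_1+p(\xi)$. Revealing whether the event $\{|T|\le\Lambda,\ |\xi_\perp|\le\Lambda,\ |\xi_1|\le2\Lambda\}$ occurs can only increase $\tr J_\ell$. Its complement contributes $O(\eta^3)$, so we condition on it.

On this event, $\xi\mapsto(T,\xi_\perp)$ is a diffeomorphism onto $\{|T|\le\Lambda,\ |\xi_\perp|\le\Lambda\}$. Let $\tilde O$ hide powers of $\Lambda$. Then $\xi_1=T-p(T,\xi_\perp)+\tilde O(\eta^2)$. The density of $(T,\xi_\perp)$ relative to the standard Gaussian is $1+Tp-\partial_1p+\tilde O(\eta^2)$. Hence
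\begin{align*}
\E[\xi_\perp\mid T]&=2(T^2-1)M_{\perp1}+\tilde O(\eta^2),\\
{\rm Var}(\xi_1\mid T)&=4T^2|M_{\perp1}|^2+2\normf{M_{\perp\perp}}^2+\tilde O(\eta^3).
\end{align*}
Averaging over $T$ gives $\tr J_\ell\le1-2\normf{M_{\perp\perp}}^2+4|M_{\perp1}|^2+\tilde O(\eta^3)$.
\end{proof}

The correction term is of order $|\ell|^{-2}$, and $\E|w|^{-2}$ is finite exactly when $r\ge3$. This explains the role of rank three. We now prove the theorem in four steps.

\smallskip\noindent\emph{Step 1: $\delta_*\ge r$.}
Take $V=\eps\Sigma^{-2}$ with $\eps\to0$. Then all $c_j\to\infty$ and $c_j/c_1\to1$. The two lemmas give $\liminf J_{jj}\ge1/r$ and $\limsup\tr J\le1$. So $J\to I/r$ while $Q\to I$, and barriers exist for every $\delta<r$.

\smallskip\noindent\emph{Step 2: $\delta_*>r$ for $r\le2$.}
Being a barrier is an open condition in $\delta$, so it suffices to find an $r$-barrier.

Let $r=1$. Then $J_\ell<1$ for every $\ell$, because $\rho$ determines $\xi$ only up to a reflection. For small $v_1$, the density of $\ell$ on $[-1,1]$ is of order $\sqrt{v_1}$. Thus $1-J\ge c\sqrt{v_1}>v_1$.

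Let $r=2$. Take $V=\eps\diag(u,1)\Sigma^{-2}$ with $u\in[\frac12,2]$. Then $c_1,c_2$ are of order $1/\eps$, and $c_1/c_2\to u$. The mean of $N_{\perp\perp}^2-2N_{\perp1}^2$ over the direction of $\ell$ is
\[
\tfrac14(N_1+N_2)^2-\tfrac18(N_1-N_2)^2\ge\tfrac14 .
\]
On the annulus $C\le|\ell|\le\eps^{-1/2}$, the density of $\ell$ is $(1+O(\eps|\ell|^2))/(2\pi\sqrt{c_1c_2})$. Integrate Lemma \ref{lem:upper} over this annulus. The regions inside and outside it contribute at least $-C\eps$ to $1-\tr J$. So, uniformly in $u$,
\[
1-\tr J\ge c\,\eps\log(1/\eps)-C\eps .
\]
For small $\eps$ this gives $2\tr J<\tr Q$. By Lemma \ref{lem:lower}, $J_{11}/q_1>\frac12$ at $u=2$, which forces $J_{22}/q_2<\frac12$. The reverse holds at $u=\frac12$. By continuity the two ratios agree at some $u$. There both are below $\frac12$, and $Q$ is a $2$-barrier.

\smallskip\noindent\emph{Step 3: $\delta_*\le r+2$ always, and $\delta_*\le r$ for $r\ge4$.}
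Let $\bar c$ be the mean of the $c_j$. The mean of the $b_j$ is $\bar b=\bar c+2/r$. Put $\varphi=(1+\bar c|w|^2)^{-1}$ and $\mathsf e=\E[|w|^2\varphi]$. Integration in polar coordinates gives $\E[w_j^2\varphi^2D]=\mathsf e\,d_j/r$, where
\[
d_j=1+\gamma\Big(\frac{c_j}{\bar c}-1\Big),\qquad 0\le\gamma=\frac2{r+2}\cdot\frac{\bar c\,\E[|w|^4\varphi^2]}{\mathsf e}\le\frac2{r+2}.
\]
By the Cauchy--Schwarz inequality, $\E[w_j^2/D]\ge\mathsf e/(rd_j)$. Therefore
\begin{equation}\label{eq:Jjj}
J_{jj}\ge\frac{c_j\mathsf e}{rd_j}+\E\Delta_j .
\end{equation}
If $Q$ is a $\delta$-barrier, then $\delta b_j\mathsf e<rd_j$. Since $\sum_jd_j=r$, summing gives $\delta\,\bar b\,\mathsf e<r$.

The Cauchy--Schwarz inequality also gives $\mathsf e\ge r/(1+(r+2)\bar c)$. So $\bar b\,\mathsf e\ge r/(r+2)$ and $\delta<r+2$. For $r\ge4$ we have $\E|w|^{-2}=1/(r-2)\le2/r$. Jensen's inequality then gives $\mathsf e=\E(\bar c+|w|^{-2})^{-1}\ge1/\bar b$, so $\delta<r$.

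\smallskip\noindent\emph{Step 4: there is no $3$-barrier for $r=3$.}
Suppose that $Q$ is one. Put $\alpha=\bar c^{-1/2}$ and $e_0=\E\varphi=1-\bar c\,\mathsf e$. In terms of the Mills ratio $\mathsf m$,
\[
e_0=\alpha^2\big(1-\alpha\,\mathsf m(\alpha)\big),\qquad \mathsf m(\alpha)=\int_0^\infty e^{-\alpha u-u^2/2}\,du\ge\tfrac54-\alpha+\tfrac58\alpha^2-\tfrac13\alpha^3 .
\]
The inequality comes from the cubic Taylor polynomial of $e^{-\alpha u}$. By \eqref{eq:Jjj}, the numbers $\eps_j=d_j-b_j\mathsf e$ satisfy
\begin{equation}\label{eq:deficit}
\eps_j>\frac{3d_j}{q_j}\E\Delta_j\ge0,\qquad \sum_j\eps_j=\alpha^2h,\qquad h:=(3+2\alpha^2)\big(1-\alpha\,\mathsf m(\alpha)\big)-2 .
\end{equation}

\emph{First, $\alpha<\frac12$.} With $q=\bar c/\bar b$ we have $\bar b\,\mathsf e=\E\big(q+\frac32(1-q)|w|^{-2}\big)^{-1}$. This is convex in $q$ and equals $1$ at $q=1$. At $\alpha=\frac12$ it is at least $1$, because $\mathsf m(\frac12)>\frac67$ makes $h<0$. So it is at least $1$ for all $\alpha\ge\frac12$, whereas \eqref{eq:deficit} requires $\bar b\,\mathsf e<1$. Since $\mathsf m$ is decreasing, it follows that
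\[
e_0\le\alpha^2(1-\tfrac67\alpha)\le\frac{\alpha^2}{1+3\alpha^2}\le\frac17,\qquad \eps_j\le(3+2\alpha^2)e_0-2\alpha^2\le e_0 .
\]

\emph{Second, the $c_j$ are nearly equal.} Put $t_j=c_j/\bar c$. If $t_j\ge1$, then $\eps_j>0$ gives $t_j(1-e_0)<\frac35+\frac25t_j$, that is, $t_j<3/(3-5e_0)$. As $\sum_jt_j=3$,
\[
\min_jt_j\ge1-\frac{10e_0}{3-5e_0}\ge1-\frac{10\alpha^2}{3+4\alpha^2}\ge s^2,\qquad s:=1-\tfrac53\alpha^2 .
\]

\emph{Third, $d_j\ge q_j$.} This is clear if $t_j\ge1$. Otherwise,
\[
d_jb_j\mathsf e\ge d_j(d_j-e_0)\ge1-e_0-2(1-d_j)\ge1-e_0-\tfrac45(1-t_j)\ge t_j(1-e_0)=q_jb_j\mathsf e .
\]

By the second fact, the density of $\ell$ is at least $(2\pi\bar c)^{-3/2}e^{-\alpha^2x/(2s^2)}$. So \eqref{eq:deficit}, the third fact and Lemma \ref{lem:lower} give
\begin{equation}\label{eq:contra}
h>\frac{\alpha}{\sqrt{2\pi}}\int_0^\infty\exp\Big(-\frac{21}{4x}-\frac{\alpha^2x}{2s^2}\Big)\frac{dx}{\sqrt x}=s\,e^{-\sqrt{21/2}\,\alpha/s}\ge s\,e^{-13\alpha/(4s)} .
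\end{equation}
Put $u=\frac53\alpha\le\frac56$. We contradict \eqref{eq:contra} by showing that $h\le(1-u)^2\le s\,e^{-13\alpha/(4s)}$.

The bound on $\mathsf m$ gives $h\le1-\frac{15}4\alpha+5\alpha^2-\frac{35}8\alpha^3+3\alpha^4$. Hence
\[
(1-u)^2-h\ge\alpha\big(\tfrac5{12}-\tfrac{20}9\alpha+\tfrac{35}8\alpha^2-3\alpha^3\big).
\]
This cubic is decreasing and equals $\frac7{288}$ at $\alpha=\frac12$, which proves the first inequality.

For the second, note that $s=1-\frac35u^2$ and $\frac{13\alpha}{4s}\le\frac{2u}s-\frac u{20}$. Expanding in powers of $u$,
\[
\log s-\frac{2u}s-2\log(1-u)=\sum_{j\ge1}u^{2j}\Big[\frac{1-(3/5)^j}j+2u\Big(\frac1{2j+1}-(3/5)^j\Big)\Big].
\]
For $j\ge2$ the bracket is nonnegative on $0\le u\le1$, because $\frac1j+\frac2{2j+1}\ge(2+\frac1j)(\frac35)^j$. Indeed, this is an equality at $j=2$, and the right side decreases faster. The term $j=1$ is $u^2(\frac25-\frac8{15}u)\ge-\frac2{45}u^2\ge-\frac u{20}$. This proves the second inequality, and the theorem.\qed

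\subsection{Proof of Lemma \ref{lem:all}}
Use an eigenbasis of $V$ containing $v$ and a top eigenvector $e$, and let $\xi_v,\xi_e$ be the corresponding coordinates of $\xi$. Given $\omega$ and all coordinates except $\xi_e$, we have $y=\mu_0(\xi_e+\mu_1)^2+\mu_2$ with $\eps\sigma_r\le\mu_0\le\sigma_1$. The law of this variable is continuous in $(\mu_0,\mu_1,\mu_2)$ in total variation, and $\mu_1,\mu_2$ are bounded in probability.

Setting $\xi_v=0$ changes $\mu_1,\mu_2$ by $O(\sqrt\kappa)$ in probability. It produces a variable $y'$ such that $(y',\omega)$ is independent of $\xi_v$. So the total variation distance between $(\xi_v,y,\omega)$ and $(\xi_v,y',\omega)$ tends to zero with $\kappa$, uniformly in $Q$. Hence $\E|v^\T\hat\xi|=\sup_{|f|\le1}\E[\xi_vf(y,\omega)]\to0$. Since $\E|v^\T\hat\xi|^4\le3$, also $\E|v^\T\hat\xi|^2\to0$.\qed

\subsection{Proof of Lemma \ref{lem:sharp}}
Let $\normf H=1$, and write $H\Sigma^{1/2}=\Ob H_0+H_1$ with $\Ob^\T H_1=0$. The quantity to be bounded is
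\[
\Lambda(H)=\frac1m\sum_i|z_i^\T H_0z_i+a_i^\T H_1z_i| .
\]
It is $C$-Lipschitz in $H$ when $\|A\|^2\le4m$.

The matrix $H_0$ is similar to the symmetric matrix $X^\T H$, so it is antisymmetric only if it is zero. Thus $\normf{H_0+H_0^\T}\ge c\normf{H_0}$. The uniform law of large numbers in fixed dimension now gives a constant $c_1>0$ such that $\Lambda(H)\ge c_1$ whenever $\normf{H_1}\le c_1$.

Fix $H$ with $\normf{H_1}\ge c_1$. Given $z_i$, the expression inside the $i$th absolute value is Gaussian with standard deviation $|H_1z_i|$. For small $s>0$, Markov's inequality applied to $e^{-m\Lambda(H)/s}$ gives
\[
\PP(\Lambda(H)\le2s)\le\Big(e^2\,\E\min\{1,s/|H_1z|\}\Big)^m\le\big(Cs\log(1/s)\big)^m .
\]
These matrices $H$ have an $(s/C)$-net of size at most $(C'/s)^{nr}$. Since $\delta>r$, the union bound tends to zero for a small fixed $s$. Then $\Lambda(H)\ge s$ for all of them.\qed

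\end{document}
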